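\documentclass[conference]{IEEEtran}
\usepackage{amsmath, amsthm, amssymb}
\newtheorem{thm}{Theorem}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{A Short Proof of the Capacity Formula for the $q$-ary Partial Erasure Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $q$-ary partial erasure channel (QPEC) reveals its input with probability $1-\varepsilon$, and otherwise returns a uniformly random set of $M$ symbols containing it. Cohen and Cassuto proved that its capacity is $1-\varepsilon\log_q M$ and is attained by the uniform input. We prove this theorem directly from the definition of mutual information, using the inequality $\ln t\le t-1$ once. The proof needs no Lagrange multipliers, no concavity of mutual information, no theorem on symmetric channels, and no counting of subsets. We also use a classical generating function to shorten the proof of their formula for the intersection size of independent, uniformly distributed decoder messages of given sizes.
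\end{abstract}

\section{Introduction}
An incomplete read of a multi-level memory cell may narrow the stored level down to a few candidates without identifying it. Cohen and Cassuto~\cite{CC14} modeled this situation by the {\em $q$-ary partial erasure channel} (QPEC), and studied iterative decoding of low-density parity-check (LDPC) codes over it. The benchmark for such codes is their capacity theorem~\cite[Theorem~1]{CC14}, which they proved by maximizing the output entropy with Lagrange multipliers. The journal version~\cite{CC16} also proceeds through the output entropy. Alternatively, the maximization can be delegated to Gallager's theorem on symmetric channels~\cite[Theorem~4.5.2]{Gallager}.

In these proofs one first identifies the best input and then evaluates the mutual information at it. Here a single comparison does both. We write the mutual information and the claimed capacity as two expectations of the same form, and subtract one from the other. The transition probabilities cancel, so the binomial coefficient in their definition never enters the proof.

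Two earlier ideas are behind the argument. The cancellation occurs in every {\em singular} channel, meaning one in which all inputs that can produce an output do so with the same probability. It is used by Altu\u{g} and Wagner~\cite[Section~III]{AW}, whose work is the closest to ours. Their Lemma~4 expresses the capacity of a symmetric singular channel as an expectation like the ones below, but takes the optimality of the uniform input from Gallager's theorem. The second idea is to bound capacity by comparison with one fixed output distribution, which is classical (see Tops{\o}e~\cite{Topsoe} and the discussion in~\cite{CB}). Our contribution is to combine the two into a self-contained proof of a few lines for the QPEC.

Section~\ref{sec_qpec} contains this proof and a comparison with the other routes. Section~\ref{sec_qm}, which is independent of it, treats the remaining theorem proved in~\cite{CC14}, the formula for the variable-node distribution $Q_m$.

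\section{The QPEC and Its Capacity}
\label{sec_qpec}
\subsection{Channel model}
Fix integers $q\ge2$ and $1\le M\le q$, and let $0\le\varepsilon\le1$. The input $X$ lies in $\mathcal X=\{0,1,\dots,q-1\}$, and the output $Y$ is a non-empty subset of $\mathcal X$. Given $X=x$, the output is $\{x\}$ with probability $1-\varepsilon$. Otherwise it is drawn uniformly from the sets of size $M$ that contain $x$. The transition probabilities thus have the form
\begin{equation}
\label{model}
W(S|x)=\begin{cases} w_S, & x\in S,\\ 0, & x\notin S,\end{cases}
\end{equation}
where $w_S$ does not depend on $x$. For example, when $q=4$ and $M=2$, we have $w_S=1-\varepsilon$ for singletons, $w_S=\varepsilon/3$ for pairs, and $w_S=0$ for larger sets.

\subsection{Capacity}
Let $P_Y$ be the output distribution induced by an input distribution $p$. In $q$-ary symbols per channel use, the capacity is $C=\max_p I(X;Y)$, where
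\begin{equation}
\label{mi}
I(X;Y)=\E\log_q\frac{W(Y|X)}{P_Y(Y)}.
\end{equation}
Expectations run over outcomes of positive probability. We write $p(S)=\Pr(X\in S)$, and denote the uniform distribution by $u$, so that $u(S)=|S|/q$.

\begin{thm}
\label{capacity}
\emph{(Capacity of the QPEC~\cite{CC14})} For all $q,M,\varepsilon$ as above, the uniform input achieves the capacity, and
\[
C=1-\varepsilon\log_q M.
\]
\end{thm}

\begin{proof}
Let $X$ have any distribution $p$. By~\eqref{model}, $P_Y(S)=w_S\,p(S)$. Since $X\in Y$, the factor $w_Y$ cancels in~\eqref{mi}:
\begin{equation}
\label{first}
I(X;Y)=\E\log_q\frac{1}{p(Y)}.
\end{equation}
Since $|Y|$ is $M$ with probability $\varepsilon$ and $1$ otherwise,
\begin{equation}
\label{second}
1-\varepsilon\log_q M=\E\log_q\frac{1}{u(Y)}.
\end{equation}
These two quantities are equal when $p=u$. For every $p$ the first is at most the second, because $\ln t\le t-1$ gives
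\begin{equation}
\label{ineq}
\E\ln\frac{u(Y)}{p(Y)}\le\E\frac{u(Y)}{p(Y)}-1\le\sum_S w_S\,u(S)-1=0.
\end{equation}
The middle step substitutes $P_Y(S)=w_S\,p(S)$ and adds the non-negative terms with $p(S)=0$. The last step holds because $w_S\,u(S)$ is the probability of the output $S$ under the uniform input.
\end{proof}

The same inequality identifies all optimal inputs. Equality holds throughout~\eqref{ineq} exactly when $p(S)=u(S)$ for every $S$ with $w_S>0$. If $\varepsilon<1$, the singletons force $p=u$. If $\varepsilon=1$ and $M<q$, take any symbols $x\ne x'$ and a set $T$ of $M-1$ other symbols. Then $p(T\cup\{x\})=p(T\cup\{x'\})$, so again $p=u$. The optimal input is therefore unique, except when $\varepsilon=1$ and $M=q$, where the output is constant.

\subsection{Comparison with other proofs}
Besides the proof in~\cite{CC14}, two textbook arguments apply to the QPEC. Their requirements are as follows.
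\begin{enumerate}
\item {\bf Lagrange multipliers}~\cite{CC14}. One computes $H(Y|X)$, differentiates $H(Y)$, and checks that $u$ is stationary. Concavity of mutual information shows that $u$ is a global maximum, and the entropies are then evaluated at $u$.
\item {\bf Symmetry}. One checks that the channel is symmetric, deduces that $u$ is optimal, and evaluates $I(X;Y)$ at $u$. The deduction is the whole upper bound. It rests on Gallager's optimality conditions~\cite[Section~4.5]{Gallager}, or on concavity of mutual information together with averaging over permutations.
\item {\bf Conditioning on $|Y|$}. The chain rule splits the channel into two symmetric channels, each handled as in~\cite[Section~7.2]{CT}. This takes the maximum-entropy bound, a check that the uniform input gives a uniform output, and the ratio $\binom qM/\binom{q-1}{M-1}=q/M$.
\end{enumerate}
Written out in full, each of these uses the concavity of the logarithm in some form, along with the other steps listed. The proof above uses it once, and requires no property of entropy or mutual information beyond the definition~\eqref{mi}.

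In particular, symmetry plays no hidden role. Consider any channel of the form~\eqref{model} for which $\E[\log_q|Y|\mid X=x]$ has the same value $L$ for all $x$. With $1-L$ on the left of~\eqref{second}, the proof gives $C=1-L$ word for word. For instance, let $q=6$. Put $w_S=1/2$ for $S=\{0,1,2,3\}$ and for its four singletons, $w_{\{4,5\}}=1$, and $w_S=0$ otherwise. Then $L=\log_6 2$, so $C=\log_6 3$. This channel is not symmetric, since input $0$ has two possible outputs and input $4$ has one.

The $q$-ary multi-bit channel of~\cite{CRC} is another instance. There $q=2^s$, and with probability $\varepsilon_j$ the output is the set of $2^j$ symbols sharing the first $s-j$ bits of the input. We recover its capacity $1-\sum_j j\varepsilon_j/s$~\cite[Theorem~1]{CRC}.

\section{Formula for $Q_m$}
\label{sec_qm}
The decoder of~\cite{CC14} passes sets of candidate symbols, and a variable node intersects the sets it receives. Every such set contains the transmitted symbol, which is taken to be $0$. The density-evolution equations of~\cite{CC14} treat these sets as independent and uniform given their sizes, and $Q_m$ is the probability, in this model, that their intersection has size $m$.

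In~\cite{CC14,CC16}, $Q_m$ is found by correcting for overcounting one intersection size at a time. The classical generating-function form of inclusion-exclusion (see Wilf~\cite[Section~4.2]{Wilf}) handles all sizes together. Related distributions are computed in~\cite{BP,Kalinka}.

\begin{thm}
\emph{(Size of the intersection~\cite{CC14})} Let $S_1,\dots,S_J$ be independent, where $S_j$ is uniform over the subsets of $\mathcal X$ that contain $0$ and have a given size $s_j\in\{1,\dots,q\}$. Put $\mu=\min_j s_j$ and
\[
v_l=\binom{q-1}{l}\prod_{j=1}^J\binom{q-1-l}{s_j-1-l},\qquad 0\le l<\mu.
\]
Then for $1\le m\le\mu$, the probability that $|\bigcap_j S_j|=m$ is
\begin{equation}
\label{qm}
Q_m=\frac1{v_0}\sum_{l=m-1}^{\mu-1}(-1)^{l-m+1}\binom{l}{m-1}v_l.
\end{equation}
\end{thm}

\begin{proof}
Let $R=(\bigcap_j S_j)\setminus\{0\}$. By the binomial theorem,
\[
t^{|R|}=\sum_{T\subseteq R}(t-1)^{|T|}.
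\]
Sum this identity over the $v_0$ equally likely tuples $(S_1,\dots,S_J)$. There are $\binom{q-1}{l}$ sets $T$ of $l$ non-zero symbols, and each lies in $\binom{q-1-l}{s_j-1-l}$ of the choices of $S_j$. Hence
\begin{equation}
\label{gf}
v_0\sum_{m=1}^{\mu}Q_m\,t^{m-1}=\sum_{l=0}^{\mu-1}v_l\,(t-1)^l.
\end{equation}
Comparing the coefficients of $t^{m-1}$ gives~\eqref{qm}.
\end{proof}

The sum in~\eqref{qm} is the quantity $I_{m-1}(\{s_j-1\}_{j=1}^J;q-1)$ of~\cite{CC14}. The denominator used there is the total of these quantities over $m$, which equals $v_0$ by~\eqref{gf} at $t=1$. The two formulas therefore agree, and $\mu=1$ needs no separate case.

\section{Conclusion}
For every input distribution $p$, the mutual information of the QPEC is $-\E\log_q p(Y)$, while $1-\varepsilon\log_q M$ is $-\E\log_q u(Y)$. One application of $\ln t\le t-1$ compares the two and proves the capacity theorem of Cohen and Cassuto for all $q$, $M$ and $\varepsilon$. Their formula for $Q_m$, for independent uniform sets of given sizes, follows from one polynomial identity.

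\end{document}
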